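# Surfaces whose cut loci do not cross, and an inverse problem in averaged orbital transfer

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that a closed real analytic Riemannian surface on which no two cut loci cross is a sphere whose geodesic flow has a nontrivial quadratic first integral. We also find all smooth metrics on $S^2$ which have, at every point, the same conjugate and cut loci as the metric of averaged coplanar orbital transfer. They form an explicit two-parameter family.

**Résumé**

**Surfaces dont les lieux de coupure ne se croisent pas, et un problème inverse en transfert orbital moyenné.** Une surface riemannienne analytique fermée dont les lieux de coupure ne se croisent jamais est une sphère dont le flot géodésique possède une intégrale quadratique non triviale. Nous déterminons aussi les métriques lisses sur $S^2$ ayant en tout point les mêmes lieux conjugué et de coupure que celle du transfert orbital coplanaire moyenné.

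## Version française abrégée

Les lieux de coupure de la métrique (1) sont portés par les parallèles [2], et ne se croisent donc pas. Nous montrons que, sur une surface analytique fermée, cette seule propriété entraîne l'intégrabilité. Elle fournit en effet deux invariants de l'application qui envoie un vecteur unitaire sur la vitesse au point de coupure, et un argument algébrique établit qu'ils sont en involution.

Nous étudions ensuite les métriques dont chaque lieu de coupure est contenu dans le parallèle antipodal. Une telle métrique est de révolution si elle est analytique, ou si elle est lisse et que seuls les pôles ont un lieu de coupure ponctuel. Il en résulte que les lieux conjugués et de coupure déterminent la métrique du transfert à équivalence géodésique près.

## 1. Introduction

Bonnard and Caillau [2] reduce global optimality in averaged minimum energy coplanar transfer to the study of the analytic metric

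$$g_1=G(\varphi)\,d\theta^2+d\varphi^2,\qquad G(\varphi)=\frac{5\sin^2\varphi}{1+4\cos^2\varphi},\tag{1}$$

on $S^2$. They show that the cut locus of $(\theta_0,\varphi_0)$ is an arc of the parallel $\{\varphi=\pi-\varphi_0\}$; a detailed proof is given in [3].

Say that two cut loci *cross* if they have a common point near which both are smooth curves with distinct tangents. The cut loci of $g_1$ never cross. This property makes sense on any surface, and we ask which metrics can have it. We also ask how much of $g_1$ can be recovered from its conjugate and cut loci. We obtain three answers, none of which assumes a symmetry of the metric.

- On a closed analytic surface, the absence of crossings forces a sphere with a quadratic first integral (Theorem 3.1).
- If every cut locus lies in the antipodal parallel, the metric is of revolution and symmetric about the equator. This holds for analytic metrics, and for smooth metrics when only the poles have a one-point cut locus (Theorem 4.1).
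- Among smooth metrics, the conjugate and cut loci of all points determine $g_1$ up to two explicit parameters (Theorem 5.1).

Earlier work starts from an integrable metric and computes its cut loci. This has been done for spheres of revolution [3,14,15], and by Itoh and Kiyohara for ellipsoids and a class of Liouville surfaces [9,10]. In these results the cut loci run along one family of coordinate lines, and Theorem 3.1 shows that, for closed analytic surfaces, integrability is necessary for this to happen. The only converse known to us is Green's theorem [6]: a closed surface all of whose cut loci are points is a round sphere. Liouville metrics have other geometric characterizations, by Ivory's property (Blaschke and Zwirner, see [11]) and by string constructions [5].

## 2. Preliminaries

Let $(M,g)$ be a closed connected smooth surface, with unit tangent bundle $SM$ and fibres $S_p$. For $u\in S_p$, let $t(u)$ be the cut time of the corresponding geodesic, $c(u)$ its cut point, and $\Psi(u)$ its velocity at that point. These maps are continuous and $\Psi(-\Psi u)=-u$. Thus $\Psi$ is a homeomorphism of $SM$, and $q\in\operatorname{Cut}(p)$ if and only if $p\in\operatorname{Cut}(q)$. The conjugate locus is the set of first conjugate points.

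A cut point $q=c(u)$ is a *cleave point* if exactly two minimizing geodesics join $p$ to $q$, and $q$ is conjugate along neither. We then call $u$ a cleave vector. The following facts are known; for (i), see [8] or [1, §2.4].

**Proposition 2.1** *(i) The points of $\operatorname{Cut}(p)$ which are not cleave points form a set of zero length (one-dimensional Hausdorff measure).*

*(ii) $\operatorname{Cut}(p)$ is a deformation retract of $M\setminus\{p\}$.*

*(iii) If $q$ is a cleave point of $p$, then near $(p,q)$ the distance is $\min(d_+,d_-)$, where $d_\pm$ are the smooth length functions of the two geodesics. The nearby cut pairs are all of cleave type and form the hypersurface $\Sigma=\{d_+=d_-\}$.*

The two geodesics have different velocities at both ends, so both projections $\Sigma\to M$ are submersions.

For the rest of this section, **no two cut loci cross**. Let $\Omega$ be the set of points whose cut locus is not a single point.

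**Lemma 2.1** *The surface $M$ is a sphere. The set $\Omega$ is open and carries a smooth foliation by curves such that, for $p\in\Omega$, $\operatorname{Cut}(p)$ is a compact arc of a leaf. The tangent to the leaf at $p$ divides $S_p$ into two closed half circles, each mapped monotonically onto this arc by $c$. If $\sigma$ is the reflection in this tangent, then $c\circ\sigma=c$.*

*If $g$ is analytic, so is the foliation, $c$ is injective on each half circle, and cleave vectors are dense in $S_p$.*

*Proof.* If $\operatorname{Cut}(p)=\{q\}$, then $\Psi:S_p\to S_q$ is continuous and injective, hence onto, and $\operatorname{Cut}(q)=\{p\}$. So the cut locus of a point of $\Omega$ lies in $\Omega$.

For $q\in\Omega$, the connected set $\operatorname{Cut}(q)$ has positive length and contains a cleave point $p$. The line $L_q=T_q\operatorname{Cut}(p)$ does not depend on this choice, since cut loci do not cross. A local section of $\Sigma\to M$ shows that $\Omega$ is open and that $L$ is smooth, or analytic if $g$ is.

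Fix $p\in\Omega$ and let $y$ be a local transverse coordinate for the foliation defined by $L$. On $S_p$, the function $y\circ c$ is locally constant near cleave vectors, and by (i) its remaining values form a null set. It is therefore constant on every interval where it is defined. Hence $\operatorname{Cut}(p)$ is an arc of a leaf or a closed leaf. In the second case (ii) gives $\chi(M)=1$ and $\Omega=M$, which is incompatible with the existence of $L$. So all cut loci are contractible and $\chi(M)=2$.

The two initial vectors leading to a cleave point have their difference orthogonal to $L_p$, so $\sigma$ exchanges them. On each half circle, $c$ thus takes every value in a dense subset of the arc exactly once. It follows that $c$ is onto and monotone there, and that $c\circ\sigma=c$.

Finally, if $g$ is analytic and $c=q$ on an interval of $S_p$, then $\exp_p(d(p,q)u)=q$ for all $u\in S_p$, and $p\notin\Omega$. This gives injectivity, and density follows. ∎

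A chart is *adapted* if it is orthogonal and the leaves are the lines $\{y=\text{const}\}$. Every compact arc of a leaf lies in such a chart. We write

$$g=a(x,y)\Big(\frac{dx^2}{b(x,y)}+dy^2\Big),$$

and denote by $(\xi,\eta)$ the momenta of a unit vector, so that $\eta^2=a-b\xi^2$. Define the following functions of $(x,\xi,y)$:

$$P=a-b\xi^2,\qquad Q=P_y,\qquad Z=P_\xi Q_x-P_xQ_\xi .$$

With $A=b_y/b$ and $B=b\,(a/b)_y$, we have

$$Q=AP+B,\qquad Z=P_\xi\,(A_xP+B_x),\tag{2}$$

$$Z^2=4b\,(a-P)(A_xP+B_x)^2.\tag{3}$$

A change of the coordinate $x$ leaves $A$ and $B$ unchanged. A change $y\mapsto Y(y)$ turns them into $A/Y'-2Y''/Y'^2$ and $B/Y'^3$. So each of the conditions $A_x=0$, $B_x=0$ is independent of the adapted chart. If both hold on a coordinate rectangle, then $b=b_1(x)b_2(y)$ and $(a/b_2)_{xy}=0$. The metric then has the Liouville form

$$g=\big(U(x)+V(y)\big)\Big(\frac{dx^2}{b_1(x)}+b_2(y)\,dy^2\Big).\tag{4}$$

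Adapted charts $(x,y)$ and $(x',y')$ are *matched* on an open set of unit vectors if $y'\circ\Psi=y$ there. To construct such charts, take $(x',y')$ around $\operatorname{Cut}(p_0)$ and put $y(p)=y'(\operatorname{Cut}(p))$ for $p$ near $p_0$. We have $y(p)=y'(q)$ on $\Sigma$, whose projections are submersions. So $y$ is as regular as $g$, has nonzero differential and is constant on leaves. Since transverse coordinates are locally functions of one another, either of the two charts may be prescribed.

**Lemma 2.2** *Over $\Omega$, $\Psi$ commutes with $\sigma$. In matched charts it preserves $\eta$, $P$, $Q$ and $Z$. Near a cleave vector, $x'$ is a smooth function of $(x,\xi)$ with $\partial x'/\partial\xi\neq0$.*

*Proof.* We show that, locally on a dense open set, $\Psi$ commutes with $\sigma$ and has the form

$$(x,\xi,y,\eta)\mapsto\big(T(x,\xi),y,\eta\big),\qquad T\text{ symplectic}.\tag{5}$$

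Then $P$ is preserved. So is $Q=P_y$, because $T$ does not depend on $y$, and so is the Poisson bracket $Z$. Continuity extends these identities to all vectors.

Near a cleave vector, $\Sigma=\{y=y'\}$, so $d_+-d_-=\rho\,(y'-y)$ with $\rho$ smooth and nonzero. The initial and final momenta of the two geodesics are $-\partial_pd_\pm$ and $\partial_qd_\pm$. On $\Sigma$ this gives

$$\xi_+=\xi_-,\qquad \xi'_+=\xi'_-,\qquad \eta_+-\eta_-=\rho=\eta'_+-\eta'_- .$$

All these covectors have unit norm, so $\eta_\pm=\eta'_\pm=\pm\rho/2$. Hence $\Psi$ commutes with $\sigma$. Moreover $\ell=d_+(x,y;x',y)$ satisfies $\ell_y=0$, and

$$\xi=-\ell_x(x,x'),\qquad \xi'=\ell_{x'}(x,x').$$

Let $n,n'$ be the values of a parallel unit normal at the two ends of the geodesic. Let $j\ne0$ be the final value of the scalar Jacobi field with initial data $(0,1)$. Then $\ell_{xx'}=-\langle\partial_x,n\rangle\langle\partial_{x'},n'\rangle/j$, which is nonzero because $\eta=\eta'\ne0$. So $\ell$ generates a symplectic map $T$, with $\partial x'/\partial\xi=-1/\ell_{xx'}$.

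It remains to consider an open set without cleave vectors, which can occur only if $g$ is not analytic. There $c$ is locally constant on fibres by Proposition 2.1(i). So locally $c(u)=\Phi(p)$ and $t(u)=t(p)$. The point $\Phi(p)$ is a first conjugate point, hence $t$ and $\Phi$ are smooth. The first variation formula reads

$$(D\Phi)^*\Psi u=u+\nabla t .$$

Thus the image of the unit circle under the linear map $(D\Phi)^*$ contains an arc of the unit circle centred at $\nabla t$. This forces $\nabla t=0$, $D\Phi$ to be an isometry, and $\Psi=D\Phi$. Being an isometry that preserves $y$, the map $\Phi$ has the form $(x,y)\mapsto(f(x),y)$. This gives (5). Since $c\circ\sigma=c$, the same $\Phi$ serves near $\sigma u$, and $\Psi$ commutes with $\sigma$. ∎

The next lemma is a form of the classical description of the ends of an analytic cut locus [12].

**Lemma 2.3** *Let $g$ be analytic and let $e\in S_p$ be tangent to the leaf. Then $\Psi e$ is tangent to $\operatorname{Cut}(p)$ at an endpoint, and points into the arc.*

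*Proof.* By Lemmas 2.1 and 2.2, $q=c(e)$ is an endpoint, it is reached by a single minimizing geodesic, and $\Psi e$ is tangent to the leaf. Orient $x'$ so that $\xi'(\Psi e)>0$. Along the arc near $q$, the Lipschitz function $d(p,\cdot)$ has derivative $\xi'>0$ almost everywhere.

Suppose that $\Psi e$ points out of the arc. Then $t(u)\le t(e)$ for $u\in S_p$ near $e$. Every point near $q$ is reached by a minimizing geodesic with such a direction, so $d(p,\cdot)$ has a local maximum at $q$. But the distance is differentiable, with unit gradient, wherever the minimizing geodesic is unique. This is a contradiction. ∎

## 3. Non-crossing cut loci

In this section $g$ is analytic and no two cut loci cross. We prove that $A_x=B_x=0$ on $\Omega$. The main point is the vanishing of $B_x$, so suppose that $B_x(p_0)\neq0$ for some $p_0\in\Omega$.

*Seven charts.* Let $e_0$ be a unit tangent to the leaf at $p_0$. For $0\le n\le6$, put $e_n=\Psi^ne_0$ and let $p_n$ be its base point. The arc $\Gamma=\operatorname{Cut}(p_1)$ has endpoints $p_2$ and $p_0$. By Lemma 2.3, both $e_2=\Psi e_1$ and $-e_0=\Psi(-e_1)$ point into it.

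Choose an adapted chart around $\Gamma$, with $y=0$ on $\Gamma$ and $x$ increasing from $p_2$ to $p_0$. Use it at both $p_0$ and $p_2$. At $p_1$, use the transverse coordinate $q\mapsto y(\operatorname{Cut}(q))$. By symmetry of the cut relation, these charts are matched near $e_0$ as well as near $e_1$. Choose matched charts successively at $p_3,\dots,p_6$. We can arrange that $\xi(e_n)>0$ for every $n$.

Now restrict to vectors with $y=0$ and $\eta\geq0$. By Lemma 2.2 and (2), $Z(e_n)=Z(e_0)\ne0$, so $(x,\xi)\mapsto(P,Q)$ is a local diffeomorphism at each $e_n$. Let $D\subset\{P>0\}$ be a small open half disc centred at $(0,B(p_0))$, and let $\psi_n$ be the local inverse on $D$ with values near $e_n$. Then $\Psi\circ\psi_n=\psi_{n+1}$. Consequently

$$F=Z^2\circ\psi_n$$

is a positive analytic function on $D$ which does not depend on $n$.

*Seven lines.* Let $m\in D$. By (2), the fibre of $SM$ through $\psi_n(m)$ corresponds to a straight line through $m$. Its slope $A_n$ is the value of $A$ at the base point. By (3), the restriction of $F$ to this line, near $m$, is an affine function times the square of an affine function.

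For $m$ in a dense open subset $D'$ of $D$, all the $\psi_n(m)$ are cleave vectors. We claim that the seven slopes are then distinct. In the chart of index $n+1$, (2) gives

$$dQ-A_{n+1}\,dP=\frac{Z}{(P_\xi)_{n+1}}\,dx_{n+1}.$$

Evaluate this on $\partial/\partial\xi_n$, along which $dQ=A_n\,dP$. We get

$$(A_n-A_{n+1})\,(P_\xi)_n\,(P_\xi)_{n+1}=Z\,\frac{\partial x_{n+1}}{\partial\xi_n}.$$

Here $P_\xi=-2b\xi<0$ in every chart. As $\xi_n$ decreases from its maximum on the fibre, the cut point moves monotonically into the cut locus, so $x_{n+1}$ increases by Lemma 2.3. With Lemma 2.2, this gives $\partial x_{n+1}/\partial\xi_n<0$. The sequence $A_0,\dots,A_6$ is therefore strictly monotone, as claimed.

*A degenerate cubic.* At each point of $D'$, the fourth differential of $F$ is a binary quartic which vanishes in seven directions. It is thus zero, and $F$ is a polynomial of degree at most three.

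Fix $m\in D'$ and write $F(m+(X,Y))=f_0+f_1+f_2+f_3$, where $f_i$ is homogeneous of degree $i$ and $f_0>0$. The discriminant in $z$ of

$$f_0z^3+f_1z^2+f_2z+f_3$$

is a binary form of degree six in $(X,Y)$. By (3) it vanishes in our seven directions, hence identically. By Gauss's lemma the cubic has a repeated factor in $\mathbb R[X,Y,z]$. So $F=F_1F_2^2$ with $F_1,F_2$ affine, possibly constant.

In particular, the polynomial $f(Q)=F(0,Q)$ has **at most one simple root**. It is not zero, since $f(B(p_0))=Z(e_0)^2$.

*The contradiction.* Letting $P\to0$ in (3), we obtain

$$4ab\,B_x^2=f(B)\tag{6}$$

on $\Gamma$ near $p_0$, and then on all of $\Gamma$ by analyticity. The invariance of $Q$ and $Z$ shows that $B(p_2)=B(p_0)$, and that $B_x$ has the same nonzero sign at both ends of $\Gamma$. So $B$ has an interior maximum and an interior minimum on $\Gamma$, with different values.

Let $B_*$ be one of these values. Let $k\ge2$ be the order of vanishing of $B-B_*$ at the extremum, and $\mu$ the multiplicity of $B_*$ as a root of $f$. Then (6) gives $2k-2=\mu k$, whence $\mu=1$. So $f$ has two simple roots, a contradiction. We conclude that $B_x=0$ on $\Omega$.

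*The Liouville form.* Let $p\in\Omega$, and take matched charts at $p$ and around $\operatorname{Cut}(p)$. For $u\in S_p$, the invariance of $P$ and $Q$ gives

$$A(c(u))\,P(u)+B(c(u))=A(p)\,P(u)+B(p).$$

The function $B$ is constant on $\operatorname{Cut}(p)$. Taking $u$ tangent to the leaf shows that this constant is $B(p)$. Hence $A$ is constant on $\operatorname{Cut}(p)$ too. These arcs cover $\Omega$, so $A_x=0$ and (4) holds.

After reparametrizing $x$ and $y$, we have $b_1=b_2=1$, and $(V\xi^2-U\eta^2)/(U+V)$ is a local first integral. Quadratic first integrals correspond to the parallel sections of a linear connection built from the metric and its curvature [7]. For an analytic connection on a simply connected manifold, a local parallel section extends to a global one, as in Nomizu's theorem on Killing fields [13]. So the integral extends to the sphere.

If $\Omega$ is empty, $g$ is round by Green's theorem, and the square of an angular momentum is a quadratic integral. We have proved the following result.

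**Theorem 3.1** *Let $(M,g)$ be a closed connected real analytic surface on which no two cut loci cross. Then $M$ is a sphere, and its geodesic flow has a first integral which is quadratic in the momenta and is not a constant multiple of the energy. Near every point whose cut locus is not a single point,*

$$g=(U(x)+V(y))(dx^2+dy^2)$$

*in coordinates where the cut loci run along the lines $\{y=\mathrm{const}\}$.*

Triaxial ellipsoids satisfy the hypothesis [9], so a linear integral cannot be expected in general. We do not determine which Liouville spheres satisfy it, nor whether analyticity can be dropped.

## 4. Cut loci in antipodal parallels

Let $g$ be a smooth metric on $S^2$ such that $\operatorname{Cut}(\theta_0,\varphi_0)\subset\{\varphi=\pi-\varphi_0\}$ for every point. Cut loci do not cross, and the leaves of Lemma 2.1 lie in parallels. Away from the poles we take $y=\varphi$, and a coordinate $x\in\mathbb R/2\pi\mathbb Z$ which is constant on the orthogonal trajectories of the parallels. The charts $(x,\varphi)$ and $(x,\pi-\varphi)$ are matched, in either order.

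If $g$ is analytic and not round, Section 3 gives $A_x=B_x=0$ on a nonempty open set, hence everywhere away from the poles. We now reach the same conclusion for smooth $g$, assuming that $\Omega$ is the complement of the poles. We use rotation numbers, as is customary for billiard maps.

*The return map.* Fix a parallel $C$. Let $X$ be the closed annulus of unit vectors based on $C$ with $\eta\ge0$. Let $X'$ be the corresponding annulus over the antipodal parallel, in the second chart. By Lemma 2.2, $\Psi$ restricts to a homeomorphism $T:X\to X'$, and $R=\Psi^2$ is a homeomorphism of $X$ preserving $P$ and $Q$.

Put $\iota=-\sigma$, that is, $\iota(x,\xi)=(x,-\xi)$. Since $\Psi^{-1}=\iota\Psi\iota$, we have $R=\iota T^{-1}\iota T$. Lift $T$ to the universal covers and define the lift $\tilde R$ by the same formula. Then $\tilde R$ preserves each boundary line, commutes with deck translations, and satisfies $\iota\tilde R\iota=\tilde R^{-1}$.

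A fixed point $e$ on the boundary would satisfy $T\iota e=\iota Te$, hence $c(-e)=c(e)$. This is impossible, because these are the two ends of an arc. The translation numbers of $\tilde R$ on the two boundary lines are therefore $\tau$ and $-\tau$, with $\tau\ne0$.

*Invariant circles.* For $0\le h\le h_0=\min_Ca$, consider the circles

$$\Gamma_h^\pm=\big\{\xi=\pm\sqrt{(a-h)/b}\,\big\}\subset\{P=h\}.$$

Each of the two components of $\{P<h_0\}$ contains a boundary circle, and so is invariant. Hence $\Gamma_h^\pm$ is invariant for $h<h_0$, and for $h=h_0$ by continuity.

The translation number on $\Gamma_h^\pm$ is continuous in $h$. It has the same value on $\Gamma_{h_0}^+$ and $\Gamma_{h_0}^-$, since these circles meet. It thus takes every value between $-\tau$ and $\tau$, and is irrational for infinitely many $h$. A continuous function invariant under a circle homeomorphism with irrational rotation number is constant. So $Q=Ah+B$ is independent of $x$ for two different values of $h$, and $A_x=B_x=0$ on $C$.

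*Rotational symmetry.* In both cases, (4) now holds away from the poles, with $U$ and $b_1$ periodic. Since $U+V>0$, every parallel has length at least

$$\int_0^{2\pi}\sqrt{(U-\min U)/b_1}\;dx .$$

These lengths tend to zero at the poles, so $U$ is constant. Hence $g=dr^2+m^2d\vartheta^2$, where $r$ and $m$ are functions of $\varphi$, and $\vartheta$ is an angle depending only on $x$.

At a point of $\Omega$, $\Psi$ takes a tangent to the parallel to a tangent to the antipodal parallel. Clairaut's relation then gives $m(\pi-\varphi)=m(\varphi)$. The invariance of $P$ along a meridian gives $a(\pi-\varphi)=a(\varphi)$, where $a=(dr/d\varphi)^2$. These identities hold for all $\varphi$, using analytic continuation in the analytic case. This gives a converse to the theorem of [2].

**Theorem 4.1** *Let $g$ be a smooth metric on $S^2$ for which every cut locus is contained in the antipodal parallel. Assume either that only the poles have a one-point cut locus, or that $g$ is analytic and not round. Then $g$ is a metric of revolution whose orbits are the parallels, and an isometric reflection exchanges each parallel with its antipodal parallel.*

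## 5. The conjugate and cut loci of the transfer metric

We first recall the geodesics of (1), see [3]. Since $1/G=1/\sin^2\varphi-4/5$, they are the curves $(\theta(t)-\frac45\nu t,\varphi(t))$, where $(\theta(t),\varphi(t))$ is a unit speed great circle with momentum $p_\theta=\nu$. At $t=\pi$, a geodesic issued from $(\theta_0,\varphi_0)$ is at

$$\big(\theta_0+\pi-\tfrac45\pi\nu,\ \pi-\varphi_0\big),\qquad|\nu|\le\sin\varphi_0 .\tag{7}$$

This is its cut point. Indeed, for $0<|\nu|<\sin\varphi_0$, two geodesics of equal length meet there. By [2,3] and Lemma 2.2, the cut point lies on the antipodal parallel and is reached with $p_\varphi$ reversed, which does not happen earlier. The remaining cases follow by continuity. The cut loci lying in a parallel are thus exactly its arcs of angular width $\frac85\pi\sin\varphi$.

Let $g$ be a smooth metric which has the same conjugate locus and the same cut locus as $g_1$ at every point.

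*The Killing field.* Theorem 4.1 provides an isometric circle action along the parallels. It permutes the cut loci, so on each parallel it commutes with $\theta\mapsto\theta+\frac85\pi\sin\varphi$. This rotation is irrational for a dense set of $\varphi$, and only rotations commute with an irrational rotation. By continuity, the action is generated by $\pm\partial_\theta$. Therefore

$$g=w(\varphi)^2d\varphi^2+m(\varphi)^2\big(d\theta+h(\varphi)\,d\varphi\big)^2,$$

and $N(u)=g(u,\partial_\theta)^2/g(u,u)$ is constant along $g$-geodesics. We shall prove that it is also constant along $g_1$-geodesics.

*Invariance at conjugate points.* Along any $g_1$-geodesic other than the equator, the normal component of $\partial_\theta$ is a nonzero Jacobi field with infinitely many zeros in both directions. Along the equator the curvature is $5$. So first conjugate points always exist. For a $g_1$-unit vector $u$, let $Ju$ be the velocity at the first conjugate point. Then $J$ is an analytic diffeomorphism, with $J(-Ju)=-u$.

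Fix $p$ other than a pole. Its conjugate locus is the image of two curves $\kappa_1$ and $\kappa$, which assign to a direction its first conjugate point for $g_1$ and for $g$ respectively. The curve $\kappa$ is smooth on its open domain. The curve $\kappa_1$ is analytic, and is nonconstant because it passes through both ends of the cut locus. It is therefore an immersion outside a finite set. At a regular point, each curve is tangent to the arriving geodesic.

The critical values of $\kappa$ form a set of zero length, and the transverse intersections of the two curves are countable. Hence almost every $u\in S_p$ has the following property: each $g$-geodesic from $p$ whose first conjugate point is $\kappa_1(u)$ arrives there tangent to $Ju$. The exceptional vectors form a $\sigma$-compact subset of $SM$. By Fubini's theorem, for almost every $u$ both $u$ and $-Ju$ have the property.

For such $u$, choose a $g$-geodesic from $p$ with first conjugate point $\kappa_1(u)$. Applying the property to this geodesic and to its reverse, we see that it is tangent to $u$ and to $Ju$ at its two ends. So $N(Ju)=N(u)$, and by continuity this holds for all $u$.

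*Invariance along geodesics.* Let $\gamma$ be a $g_1$-geodesic with $0<|\nu|<1$, parametrized as above, and tangent to parallels exactly for $t\in\pi\mathbb Z$. Let $\beta(t)$ be the first time after $t$ which is conjugate to $t$. By symmetry, $\beta(t+\pi)=\beta(t)+\pi$. For $n\pi<t<(n+1)\pi$ we have

$$t+\pi<\beta(t)<(n+2)\pi .$$

The right inequality is Sturm's theorem, applied to the normal component of $\partial_\theta$. For the left one, $\gamma$ minimizes on $[t,t+\pi]$. The endpoint is not conjugate, because the point (7) moves transversally to $\gamma$ when $\nu$ varies.

Consequently $\beta^j(t)-j\pi$ increases to $(n+1)\pi$. The function $N(\dot\gamma(t))$ is continuous, $2\pi$-periodic and invariant under $\beta$. Taking $j$ even, we find that it is constant on each interval $(n\pi,(n+1)\pi)$, hence constant.

*The metric.* Such a geodesic crosses each parallel in the interior of its range with two opposite nonzero slopes $d\theta/d\varphi=\pm z$. At a given point, $N$ is a strictly increasing function of $(d\theta/d\varphi+h)^2$. So $h=0$. Put $\zeta=d\varphi/d\theta$, and let $N_1$ be the analogue of $N$ for $g_1$. Then

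$$\frac1N=\frac1{m^2}+\frac{w^2}{m^4}\,\zeta^2,\qquad \frac1{N_1}=\frac1G+\frac{\zeta^2}{G^2}.$$

Eliminating $\zeta^2$ on the equator gives

$$\frac kN=\frac1{N_1}+s\tag{8}$$

there, for some constants $k>0$ and $s$. All the geodesics considered cross the equator, so (8) holds identically. Comparing coefficients, we obtain $g=k\,g^{(s)}$, where

$$g^{(s)}=\frac{G\,d\theta^2}{1+sG}+\frac{d\varphi^2}{(1+sG)^2}.\tag{9}$$

Since $\max G=5$, positivity means $s>-1/5$. This is Dini's family of geodesically equivalent metrics [4].

*The converse.* For $s>-1/5$, the metric

$$g^{(s)}=\frac{g_1}{1+sG}-\frac{sG\,d\varphi^2}{(1+sG)^2}$$

is analytic on $S^2$, because $G\,d\varphi^2=5(d\cos\varphi)^2/(1+4\cos^2\varphi)$. By (8), it has the same unparametrized geodesics as $g_1$, hence the same conjugate loci.

The $g^{(s)}$-length of a geodesic arc ending at (7) depends only on $\nu$, since it is the integral of a function of $\nu$ and $\sin^2\varphi(t)$ over a period of the latter. So the two arcs meeting at (7) still have equal length. Using continuity for the remaining directions, the $g^{(s)}$-cut point never comes after the $g_1$-cut point. In other words, every $g^{(s)}$-minimizing arc is $g_1$-minimizing.

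Conversely, an arc which stops before its $g_1$-cut point is the only $g_1$-minimizing arc between its ends, so it must be the $g^{(s)}$-minimizing one. The cut points therefore coincide, and the inverse problem is solved.

**Theorem 5.1** *A smooth metric on $S^2$ has the same conjugate locus and the same cut locus as the transfer metric $g_1$ at every point if and only if it equals $k\,g^{(s)}$, with $g^{(s)}$ given by (9), $k>0$ and $s>-1/5$.*

The Gauss curvature of $g^{(s)}$ is

$$5\,\frac{(1+5s)(1-4\cos^2\varphi)+(40s-32)\cos^4\varphi}{(1+4\cos^2\varphi)^3}.$$

For $s>9/5$ the numerator, as a quadratic in $\cos^2\varphi$, has negative discriminant, and the curvature is positive everywhere. The negative curvature of $g_1$ near circular orbits, observed in [2], thus cannot be detected from its conjugate and cut loci.
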